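# A Constant Competitive Algorithm for the Online A Priori Capacitated Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A priori vehicle routing lets each customer be served by the same vehicle every day, but it assumes that all customers are known when the routes are planned. We remove this assumption. Customers join one at a time at arbitrary points of a metric space. Each has a demand and is active independently with a known probability, and each must be given a vehicle immediately and permanently. Vehicles have capacity $k$, are unlimited in number, and may reorder their own customers.

We give a randomized polynomial-time algorithm whose expected cost, against an oblivious adversary, is at all times within a constant factor of the optimal plan for the customers seen so far. The constant is large, but does not depend on the metric, the capacity or the probabilities. If customers may also leave and demands are one, a constant factor can be kept with amortized $O(\log^5 k)$ changes of vehicle per update. For arrivals only and a fixed fleet without capacities, we obtain a constant factor for the largest expected route length.

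*Keywords:* Vehicle Routing Problem, A Priori Optimization, Online Algorithms

## 1. Introduction

In the capacitated vehicle routing problem (CVRP), vehicles of capacity $k$ start at a depot and serve a set of customers at minimum total distance. When only a random subset of the customers needs service on a given day, one may fix *master tours* in advance and skip the inactive customers. Fernstrøm and Steiner [6] introduced an a priori CVRP in which the master tours must be feasible even if everybody is active. Each customer then always meets the same driver. Their example is nurses visiting patients, and the same concern underlies the consistent vehicle routing problem [9].

A nursing service, however, does not know its patients in advance. If the plan is recomputed whenever a patient joins, the consistency that motivated the model is lost. We therefore study the *online* problem, in which a new customer is assigned to a vehicle on arrival and keeps that vehicle. We show that this costs only a constant factor.

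**Related work.** For unit demands and a common activation probability, Fernstrøm and Steiner [6] give a randomized 5.5-approximation based on tour partitioning [13]. They leave arbitrary independent probabilities open. For the a priori TSP, Shmoys and Talwar [19] give a randomized 4-approximation and Van Zuylen [20] a deterministic 6.5-approximation. Blauth et al. [2] improve both. Zhao and Xiao [21] study fixed orders with restocking under stochastic demands. All these results concern a known set of customers.

The usual building blocks of routing algorithms lose an unbounded factor online. The optimal competitive ratio for $N$ requests is $\Theta(\log N)$ for Steiner tree [14] and $\Theta(\log N/\log\log N)$ for facility location [7]. Inserting points into a tour as they arrive gives $O(\log N)$ [17]. A constant ratio for Steiner tree is possible with few edge swaps per update [10, 12], but one swap can move a whole subtree, and hence many customers, to another vehicle. Reassignments have been studied for bin packing [11], where there is no routing cost. We know of no earlier constant competitive ratio for our problem, even when all demands and probabilities are one.

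**Our results.** All results hold in arbitrary metrics, for known independent activation probabilities, and against an oblivious adversary. A vehicle may always reorder its own customers.

**Theorem 1.** *There is a randomized polynomial-time $O(1)$-competitive algorithm for the online a priori CVRP with arrivals only and an unlimited fleet, which never moves a customer to another vehicle.*

If customers can leave, an algorithm that moves nobody has ratio at least $k/2$ (see Section 4). A few moves suffice to restore a constant ratio.

**Theorem 2.** *For unit demands, $k\ge2$ and an unlimited fleet, there is a randomized polynomial-time $O(1)$-competitive algorithm for arrivals and departures that makes $O(t\log^5k)$ reassignments during the first $t$ updates.*

**Theorem 3.** *For arrivals only and a given number of vehicles without capacities, there is a randomized polynomial-time algorithm without reassignments that is $O(1)$-competitive for the largest expected route length.*

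We make no attempt to optimize the constants, which are far too large for practical use.

The algorithm grows a random hierarchical tree. This tree can be longer than an optimal tour by a logarithmic factor, so we use it only to decide which customers share a vehicle. The main step is Lemma 3.6: however the tree is cut into connected pieces, the optimal tours of the pieces are short in total. The reason is that tree edges are needed only near the borders between pieces. Where a reference tour looks one-dimensional, these borders shrink geometrically from one scale to the next. The places where it does not look one-dimensional can be charged to its length, over all scales together.

Several ingredients come from earlier work. Hierarchies with thin borders go back to Christ [4]. Random radii are standard [3], also online [15]. Charging the non-flat parts of a curve to its length is the theme of the analyst's travelling salesman theorem [16, 18]. We prove the simple form that we need. Theorem 2 uses periodic rebuilding in the style of [1, 5], and Theorem 3 uses list scheduling [8].

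## 2. Problem Description

We are given a depot $s$ in a metric space with distance $d$, and a capacity $k$. A customer $v$ has a location, a demand $q_v\in(0,k]$ and a probability $p_v\in(0,1]$. Locations may coincide. We write $d_v=d(s,v)$ and $p(S)=\sum_{v\in S}p_v$. The active set $A$ contains each $v$ independently with probability $p_v$.

A *plan* assigns the customers to vehicles, with total demand at most $k$ per vehicle, and gives each vehicle a master tour from $s$. Its cost is the expected total length after shortcutting to $A$. Let $OPT$ be the minimum cost of a plan for the customers currently present.

On arrival, a customer reveals its demand, its probability, and its distances to $s$ and to earlier customers. The algorithm must hold a plan after every update. A *reassignment* occurs when a present customer changes vehicle. An algorithm is $\rho$-*competitive* if, for every fixed update sequence and every time, its expected cost is at most $\rho\cdot OPT$.

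Let $T(S)$ be the length of a shortest tour through $S\cup\{s\}$, and let
$$\tau(S)=E_A[T(A\cap S)].$$
Both functions are monotone and subadditive. The following lemma is due to Shmoys and Talwar [19].

**Lemma 2.1.** *Every set $S$ has a subset $R$ with $T(R)+\sum_{v\in S}p_v\,d(v,R\cup\{s\})\le2\tau(S)$. Moreover, $S$ has a master tour of expected length at most $4\tau(S)$.*

*Proof.* Let $R$ be distributed as $A\cap S$, and put $\delta_v=d(v,(R\setminus\{v\})\cup\{s\})$. This is independent of whether $v\in R$. Hence $\sum_vp_vE[\delta_v]=E[\sum_{v\in R}\delta_v]\le E[T(R)]$, and some outcome $R$ satisfies the first claim.

Take an optimal tour of $R\cup\{s\}$ and insert each other customer after its nearest point of $R\cup\{s\}$. After shortcutting, the length is at most $T(R)+2\sum_{v\in A\cap S}d(v,R\cup\{s\})$. □

For the customers $S$ of a vehicle we always use the master tour computed by the deterministic 6.5-approximation [20], with $s$ always active. Its expected length $f(S)$ can be evaluated in polynomial time, and
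$$\tau(S)\le f(S)\le\alpha\,\tau(S),\qquad\alpha=26. \tag{1}$$

## 3. A Constant Competitive Algorithm for the Online A Priori CVRP

We first describe the algorithm. We then prove two lower bounds on $OPT$ and an upper bound on the cost of the algorithm. Fix the constants
$$K=2000,\qquad b=10^{15},\qquad c=7b,\qquad\theta=2c\alpha,$$
and let $\ell_j=b^{-j}$.

**Rings.** A customer with $d_v=0$ or $p_v<q_v/k$ gets its own vehicle. The others are divided into rings $V_h=\{v:2^{h-1}<d_v\le2^h\}$, $h\in\mathbb Z$, which are treated separately. We describe one ring, scaled so that $1/2<d_v\le1$.

**The tree.** We grow a tree whose vertices are *hubs* and *leaves*. The leaves are the customers. The root is the depot, which is the only hub of level 0. Vertices other than the root are called *items*. For each $j\ge0$, independently, choose $r_j=(1+i/b)\ell_j$ with $i$ uniform in $\{1,\dots,b\}$.

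Let $v$ be the $t$-th customer of the ring. It is *dense at level* $j\ge1$ if those among the first $t$ customers that lie within distance $\ell_j/8$ of $v$ have total probability at least 1. Let $j(v)$ be the largest $j\le t$ at which $v$ is dense, or 0 if there is none. We do the following.

1. For $j=1,\dots,j(v)$, create a hub of level $j$ at the location of $v$, unless there is already one within distance $\ell_j$.
2. Make $v$ a leaf of level $j(v)+1$.
3. Give each new item of level $j+1$ as parent the oldest hub of level $j$ within distance $r_j$.

A parent exists because some hub of level $j$ is within distance $\ell_j$. The items and their levels do not depend on the radii. Only the parents do.

**Districts.** A customer of level 1 is called a *singleton*, and we ignore its edge to the root. The other tree edges are partitioned into connected sets called *districts*. The edge above a new hub of level 1 starts a new district. The edge above a new item of level at least 2 joins the district of the edge above its parent. A customer belongs to the district of the edge above it. For a district $P$, the values $f(P)$ and $\tau(P)$ refer to its customers.

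After each arrival, as long as some district has $f(P)>3\alpha\theta$, we split it as follows. Take a deepest vertex $u$ of $P$ such that the customers of $P$ below $u$ have $f$-value at least $\theta$. Then $u$ is a hub, and each branch of $P$ below $u$ has $f$-value less than $\theta$. Collect these branches one at a time until their union $P_1$ has $f(P_1)\ge\theta$. Replace $P$ by the two new districts $P_1$ and $P_2=P\setminus P_1$.

Both are connected. By (1) and subadditivity, $\theta/\alpha\le\tau(P_1)\le2\theta$ and $\tau(P)>3\theta$. Therefore
$$\tau(P_1)\ge2c\quad\text{and}\quad\tau(P_2)\ge2c. \tag{2}$$

**Groups and vehicles.** Each district starts an empty *group* when it is created. Once the splitting has stopped, the new customer joins the group of its district, unless it is a singleton. It stays in that group even if the district is later split.

Each group fills one vehicle at a time and opens a new one when the new customer does not fit. Every singleton gets its own vehicle.

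The plan is feasible, and no customer ever changes vehicle. The $t$-th customer creates at most $t$ hubs, and each split produces two districts containing customers. The running time is therefore polynomial.

We now turn to the lower bounds.

**Lemma 3.1.** *If $V$ is the set of all customers, then $OPT\ge\tau(V)\ge\frac1{12}\sum_h\tau(V_h)$.*

*Proof.* The shortcut routes of any plan together form a closed walk through $A\cup\{s\}$. This gives the first inequality.

For the second, parametrize an optimal tour of $A\cup\{s\}$ by length. Define the *height* to be $d_v$ at a customer $v$, zero at $s$, and linear along edges. It is 1-Lipschitz. Let band $h$ be the part of the tour with height in $(2^{h-2},2^{h+1})$.

Shortcut the tour to $(A\cap V_h)\cup\{s\}$. Each new edge replaces a stretch of the tour, and there are three cases.

- The stretch stays in band $h$. Then the new edge is no longer than the stretch.
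- It joins two customers and leaves the band. Then it has length at least $2^{h-1}$ inside the band, while the new edge has length at most $2^{h+1}$.
- It has $s$ as an end. Then it has length at least $2^{h-2}$ inside the band, while the new edge has length at most $2^h$.

Thus $T(A\cap V_h)$ is at most four times the length of band $h$. Each point of the tour lies in at most three bands. □

**Lemma 3.2.** *If $0\le a_v\le p_v$ and $\sum_{v\in S}a_v\le1$, then $\tau(S)\ge\sum_{v\in S}a_vd_v$. Consequently $OPT\ge\sum_vd_v\min\{p_v,q_v/k\}$.*

*Proof.* Let $a(x)$ be the sum of $a_v$ over $v\in S$ with $d_v>x$. One of these customers is active with probability at least $1-e^{-a(x)}\ge a(x)/2$. A tour is at least twice as long as the distance to its farthest customer. Integrating over $x$ gives the first claim. For the second, apply it to each vehicle of an optimal plan with $a_v=\min\{p_v,q_v/k\}$. □

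For the upper bound we fix a time and one scaled ring. Through Lemma 3.7, $V$ denotes the customers of this ring.

Put $Z=1+2\tau(V)$. Take $R\subseteq V$ from Lemma 2.1 and let $Q=R\cup\{s\}$. For $j\ge1$, let $G_j$ be a maximal subset of $Q$ with pairwise distances greater than $\ell_j/32$. A point $g\in G_j$ is *$a$-crowded* if more than $Ka$ points of $G_j$ lie within distance $a\ell_j$ of it. The next lemma is proved in Appendix A.

**Lemma 3.3.** *For $1\le a\le7b$,*
$$\sum_{j\ge1}\ell_j\cdot|\{g\in G_j:g\text{ is $a$-crowded}\}|\le512\,T(R).$$

A hub of level $j$ has *weight* $w(x)=\ell_j$, and a leaf $v$ of level $j$ has weight $w(v)=p_v\ell_j$. The $t$-th customer $v$ is *capped* if $j(v)=t$. We classify an item $x$ of level $j$ as follows.

- It is *far* if it is a hub with $d(x,Q)>\ell_j/4$, a leaf with $d(x,Q)>\ell_j/32$, or a capped leaf. Otherwise its *proxy* is a nearest point of $G_j$, which is at distance less than $\ell_j/2$.
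- It is *bad* if it is far, or if its proxy is $7$-crowded or $7b$-crowded.
- It is *exceptional* if it is bad, has level 1, or is within distance $3\ell_{j-1}$ of a bad hub of level $j-1$. Otherwise it is *regular*.

None of these notions depends on the radii.

**Lemma 3.4.** *The following hold for all $j\ge1$.*

*(a) The items of level $j$ have total weight at most $112Z$.*

*(b) The items of level $j+1$ that are not bad and lie within distance $3\ell_j$ of a given point have total weight at most $14K\ell_j$.*

*(c) A regular item of level $j+1$ has at most $7K$ hubs of level $j$ within distance $3\ell_j$.*

*(d) The exceptional items of all levels together have weight $O(Z)$.*

*Proof.* We first bound the weight of the far items. The capped leaves weigh at most $\sum_t\ell_{t+1}\le1$. Any other far leaf $v$ weighs at most $32p_vd(v,Q)$.

A far hub of level $j$ has customers of total probability at least 1 within distance $\ell_j/8$. Each such customer $v$ satisfies $\ell_j<8d(v,Q)$, and we charge it $p_v\ell_j$. Hubs of level $j$ are more than $\ell_j$ apart, so $v$ is charged at most once per level. Its total charge is at most $16p_vd(v,Q)$. Hence the far items of all levels together weigh at most $48Z$.

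Now fix $g\in G_j$ and consider the items of level $j$ with proxy $g$. At most one of them is a hub. The leaves among them lie within distance $\ell_j/16$ of $g$, and the last to arrive was not dense at level $j$. Their total probability is therefore less than 1. So *the items of level $j$ with a given proxy weigh at most $2\ell_j$.*

(a) We have $|G_j|\le\max\{1,32T(R)/\ell_j\}$. The items of level $j$ that are not far thus weigh at most $64Z$.

(b) The proxies of these items are pairwise within distance $7b\ell_{j+1}$ and are not $7b$-crowded. There are therefore at most $7Kb$ of them, each accounting for weight at most $2\ell_{j+1}$.

(c) These hubs are not bad. Their proxies are distinct, pairwise within distance $7\ell_j$, and not $7$-crowded.

(d) By Lemma 3.3, the bad items weigh at most $48Z+2\cdot2\cdot512Z$. By (b), each bad hub makes at most $14K$ times its own weight of further items exceptional. Level 1 is covered by (a). □

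Now consider any partition of the non-singleton edges into $m$ districts. It need not be the one made by the algorithm, and it may depend on the radii. We regard a leaf as lying below itself.

An item $x$ of level $j$ is a *border item* if the customers below the level-$j$ items within distance $10\ell_j$ of $x$ belong to at least two districts.

**Lemma 3.5.** *There is a random variable $Y_0$, determined by the radii, with $E[Y_0]=O(Z)$, such that for every partition into $m$ districts the border items weigh at most $m+Y_0$.*

*Proof.* Call a hub *shared* if customers of two districts lie below it. At most one of these districts contains the edge above the hub, so another lies entirely below it. Hence each level has at most $m$ shared hubs.

Call an item $x$ of level $j+1\ge2$ *cut* if some hub $y$ of level $j$ satisfies $|d(x,y)-r_j|\le10\ell_{j+1}$. This event depends only on $r_j$. For a given $y$, at most 21 values of $r_j$ qualify. By Lemma 3.4(c), a regular item is cut with probability at most $\eta=147K/b$.

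Let $x$ be a border item of level $j+1\ge2$. We make two observations.

- *Its parent is a border item.* The level-$(j+1)$ items within distance $10\ell_{j+1}$ of $x$ have their parents within distance $4\ell_j+10\ell_{j+1}\le10\ell_j$ of the parent of $x$.
- *If $x$ is not cut, its parent is shared.* All those items then have the same level-$j$ hubs within distance $r_j$. The oldest of these hubs is the parent of each of them, since creating further hubs does not change which one is oldest.

For an item $x$, let $W_i(x)$ be the total weight of the items reached from $x$ by $i$ downward steps, each of which enters an item that is both regular and cut. Thus $W_0(x)=w(x)$. Put $W(x)=\sum_{i\ge0}W_i(x)$.

To bound $W_i(x)$, consider all sequences $x=x_0,x_1,\dots,x_i$ of items on consecutive levels in which $x_1,\dots,x_i$ are regular, all but the last are hubs, and each step from level $j$ to level $j+1$ has length at most $2\ell_j$. This family does not depend on the radii. By Lemma 3.4(b), the sum of $w(x_i)$ over it is at most $(14K)^iw(x)$. For a fixed sequence, the events that $x_1,\dots,x_i$ are cut depend on different radii and are independent. Therefore
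$$W_i(x)\le(14K)^iw(x),\qquad E[W_i(x)]\le(14K\eta)^iw(x).$$
Since $(14K)^2\eta\le1/4$, we get $E[W_i(x)^2]\le4^{-i}w(x)^2$. Writing $\|X\|=E[X^2]^{1/2}$, the triangle inequality gives
$$\|W(x)\|\le2w(x). \tag{3}$$

For a hub $y$ of level $j\ge1$, let $U(y)$ be the sum of $W(x)$ over the regular items $x$ of level $j+1$ within distance $2\ell_j$ of $y$. By (3) and Lemma 3.4(b), $\|U(y)\|\le28K\ell_j$.

Start at any border item and walk upwards to the first item $x$, possibly the starting one, that is exceptional or not cut. Such an item exists because all items of level 1 are exceptional. The starting item is counted in $W(x)$. If $x$ is not exceptional, then its parent is shared by the two observations. The border items therefore weigh at most
$$\sum_{x\text{ exceptional}}W(x)+\sum_{y\text{ shared}}U(y).$$

For $y$ of level $j$ we have $U(y)\le\sqrt{\ell_j}+U(y)^2/\sqrt{\ell_j}$. Each level has at most $m$ shared hubs, and $\sum_{j\ge1}\sqrt{\ell_j}\le1$. The weight is thus at most $m+Y_0$, where
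$$Y_0=\sum_{x\text{ exceptional}}W(x)+\sum_{j\ge1}\ \sum_{y\text{ hub of level }j}\frac{U(y)^2}{\sqrt{\ell_j}}.$$
This does not depend on the partition.

The first sum has expectation $O(Z)$ by (3) and Lemma 3.4(d). Level $j$ has at most $112Z/\ell_j$ hubs by Lemma 3.4(a). So the second sum has expectation at most $112(28K)^2Z\sum_j\sqrt{\ell_j}=O(Z)$. □

We can now bound the cost of serving each district separately.

**Lemma 3.6.** *There is a random variable $Y$, determined by the radii, with $E[Y]=O(Z)$, such that every partition into districts $P_1,\dots,P_m$ satisfies*
$$\sum_{i=1}^m\tau(P_i)\le Y+cm.$$

*Proof.* Fix the tree, the partition and an active set $A\subseteq V$. Take an optimal tour through $s$ and the active non-singleton customers. For each district we build a connected graph containing $s$ and its active customers.

Join the top vertex of each district to $s$, at cost at most 1. Give each district the tour edges whose customer endpoints all belong to it. It remains to connect the endpoints of each tour edge $uv$ between two districts.

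If $d(u,v)>\ell_1$, join both $u$ and $v$ to $s$. This costs at most $2\le2b\,d(u,v)$.

Otherwise, add the tree path from $u$ to the top vertex of its district, and likewise for $v$. Let $j\ge1$ be the largest integer with $\ell_j\ge d(u,v)$ that is at most the levels of both $u$ and $v$. Let $u'$ and $v'$ be the level-$j$ items above or equal to $u$ and $v$.

A downward tree path starting at level $j$ has length at most $\sum_{i\ge j}2\ell_i\le3\ell_j$. Hence $d(u',v')\le7\ell_j$. Both $u'$ and $v'$ are therefore border items, and so are all items above them.

The parts of the two added paths below $u'$ and $v'$ cost at most $6\ell_j$ together. By the choice of $j$, either $\ell_j<b\,d(u,v)$, or one of $u,v$ is itself an active border leaf of level $j$. Each leaf lies on only two tour edges.

Every other added tree edge has a border hub or an active border leaf as its lower end. If that end has level $i$, the edge has length at most $2b\ell_i$. It belongs to one district, so we pay for it only once.

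Let $B(A)$ be the sum of $\ell_i$ over the border hubs and active border leaves, where $i$ is the level of the item. Our graphs have total length at most
$$(1+6b)\,T(A)+(12+2b)\,B(A)+m.$$
The expectation of $B(A)$ over $A$ is the weight of the border items. Doubling the graphs to obtain tours and applying Lemma 3.5 gives
$$\sum_i\tau(P_i)\le14b\,\tau(V)+6b(m+Y_0)+2m.$$
Take $Y=14b\,\tau(V)+6bY_0$. □

**Lemma 3.7.** *Every group $S$ satisfies $\tau(S)\le3\alpha\theta$. The expected number of groups and the total probability of the singletons are both $O(\tau(V))$.*

*Proof.* When a customer joins a group, the whole group lies in a district with $f\le3\alpha\theta$. This proves the first claim.

Every nonempty active set has a tour longer than 1, so $\tau(V)\ge\frac12\min\{1,p(V)\}$. If $p(V)<1$, no customer is dense and there are no groups, so we are done. Otherwise $Z\le4\tau(V)$.

By Lemma 3.4(a), the total probability of the singletons and the number $n_1$ of hubs of level 1 are at most $112bZ$. Suppose the algorithm currently has $m$ districts. At least $m-n_1$ of them came from a split, and they have only grown since. By (2) and Lemma 3.6,
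$$2c(m-n_1)\le Y+cm.$$
Thus $E[m]\le E[Y]/c+2n_1=O(Z)$. At most $2m$ districts, and hence groups, have ever been created. □

We can now prove the main result.

**Theorem 1.** *There is a randomized polynomial-time $O(1)$-competitive algorithm for the online a priori CVRP with arrivals only and an unlimited fleet, which never moves a customer to another vehicle.*

*Proof.* Consider one scaled ring $V$. Two consecutive vehicles of a group together carry more than $k$. A group of total demand $q$ therefore uses at most $1+2q/k$ vehicles. By (1) and Lemma 3.7, each costs at most $3\alpha^2\theta$. A singleton $v$ costs at most $2p_v$. Hence the expected cost in the ring is
$$O(\Lambda(V)),\qquad\text{where}\quad\Lambda(V)=\tau(V)+\sum_{v\in V}\frac{q_v}{k}. \tag{4}$$

Customers in a ring have $p_v\ge q_v/k$, and $d_v>1/2$ after scaling. A customer outside the rings costs $2p_vd_v=2d_v\min\{p_v,q_v/k\}$. Undoing the scaling, the total expected cost is
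$$O\Big(\sum_h\tau(V_h)+\sum_vd_v\min\{p_v,q_v/k\}\Big).$$
This is $O(OPT)$ by Lemmas 3.1 and 3.2. □

## 4. A Constant Competitive Algorithm with Departures

In this section demands are one and $k\ge2$. A customer who returns is treated as new.

Some reassignments are now necessary. Let $k^2$ customers with $p_v=1$ arrive at one point away from the depot, and then let all but a uniformly random $k$ of them leave. Without reassignments, a survivor shares its vehicle with fewer than one other survivor in expectation. By Jensen's inequality, at least $k/2$ vehicles remain in use in expectation, although one suffices.

We again work in one scaled ring. We keep a stack of customers and run the algorithm of Section 3 on it from the bottom up, always with the same radii. Changing the top of the stack does not change the vehicles of the customers below. A departed customer may stay on the stack for a while, but it is omitted from the actual master tours. We order the stack so that these departed customers add little to $\Lambda$.

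Let $J=\lceil\log_2k\rceil$ and $\mathcal R=\{2^{-i}:0\le i\le J\}$. For a set $S$, a customer $v\in S$ and $\rho\in\mathcal R$, define
$$M_v(\rho)=\max\big\{1,\ p(\{u\in S:d(u,v)\le\rho,\ p_u\le p_v\})\big\}.$$
The *share* of $v$ in $S$ is
$$x_v=\frac1k+\max_{\rho\in\mathcal R}\frac{\rho\,p_v}{M_v(\rho)}.$$
Let $\mathrm{core}(S,a)$ be $S$ without its $a$ customers of largest share. It is empty if $|S|\le a$.

**Lemma 4.1.** *Let $a\ge1$ and let $D\subseteq S$ satisfy $|D|\le a/2$. Put $S'=S\setminus D$ and $H=D\cap\mathrm{core}(S,a)$. For every set $X\supseteq S'$ of customers in the ring,*
$$\Lambda(X\cup H)\le\Lambda(X)+O(J^3)\,\frac{|D|}{a}\,\Lambda(S').$$

*Proof.* We may assume $|S|>a$. We first bound the total share of $S'$.

Fix $\rho\in\mathcal R$ and $0\le i\le J$, and let $C=\{v\in S':2^i\le M_v(\rho)<2^{i+1}\}$. Mark each active customer of $C$ independently with probability $2^{-i-2}$. Keep a marked customer $v$ if no other marked $u$ has $d(u,v)\le\rho$ and $p_u\le p_v$. By the union bound, $v$ is kept with probability at least $2^{-i-3}p_v$.

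Kept customers are more than $\rho$ apart, and the two depot edges of a tour together have length more than $1\ge\rho$. So $T(A\cap S')$ is at least $\rho$ times the number kept. It follows that
$$\sum_{v\in C}\frac{\rho\,p_v}{M_v(\rho)}\le8\tau(S').$$
Terms with $M_v(\rho)\ge2^{J+1}$ are at most $1/k$. Summing over $\rho$ and $i$ gives $\sum_{v\in S'}x_v\le8(J+1)^2\Lambda(S')$.

Let $x$ be the largest share in the core. At least $a/2$ customers of $S'$ have share at least $x$, so
$$x\le16(J+1)^2\Lambda(S')/a. \tag{5}$$

Now take the active customers of $H$ one at a time. Connect each to the nearest point among $s$, $A\cap S'$, and those already connected. An edge of length at most $2^{1-J}$ costs at most $2/k\le2x$. Every other edge has length in $(2\rho,4\rho]$ for some $\rho\in\mathcal R$. Let $H_\rho$ be the set of customers connected by such an edge. The balls of radius $\rho$ around them are disjoint and contain no point of $A\cap S'$.

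Call $v\in H$ *depleted* if $M_v(\rho)>1$ and more than half of $M_v(\rho)$ comes from $D$. Its ball then contains at least $M_v(\rho)/(2p_v)\ge\rho/(2x)$ members of $D$. Hence $H_\rho$ has at most $2|D|x/\rho$ depleted members.

Suppose $v$ is not depleted. It belongs to $H_\rho$ with probability at most $p_v$ if $M_v(\rho)=1$, and at most $p_ve^{-M_v(\rho)/2}$ otherwise. In both cases this is at most $p_v/M_v(\rho)\le x/\rho$.

Thus $E|H_\rho|\le3|D|x/\rho$, and the added edges have expected total length $O(J)|D|x$. Doubling them extends a tour of $A\cap X$ to one of $A\cap(X\cup H)$. Also $|H|/k\le|D|x$. The claim follows from (5). □

**Theorem 2.** *For unit demands, $k\ge2$ and an unlimited fleet, there is a randomized polynomial-time $O(1)$-competitive algorithm for arrivals and departures that makes $O(t\log^5k)$ reassignments during the first $t$ updates.*

*Proof.* Customers outside the rings ride alone, as before. Let $\varepsilon\le1/8$ be a power of two with $1/\varepsilon=\Theta(J^4)$.

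Divide the updates of a ring into epochs. At the start of an epoch, let $n\ge1$ be the least power of two that is at least the number of customers present. For $0\le i\le J$, put
$$a_i=\lfloor n/2^{i+1}\rfloor,\qquad g_i=\max\{1,\ \varepsilon n/2^{i+1}\}.$$
The epoch lasts for $g_0$ updates.

The stack consists of blocks $0,\dots,J$, from bottom to top. To build block $i$, let $S_i$ be the set of present customers outside blocks $0,\dots,i-1$, and push $\mathrm{core}(S_i,a_i)$. We build all blocks at the start of the epoch and rebuild block $i$ after every $g_i$ updates. Since $g_{i+1}$ divides $g_i$, the blocks above it are rebuilt at the same time. Present customers outside all blocks ride alone.

*Reassignments.* Rebuilding block $i\ge1$ and the blocks above it affects at most $a_{i-1}+g_{i-1}=O(g_i/\varepsilon)$ customers. Starting the next epoch affects at most $n+g_0=O(g_0/\varepsilon)$. Charging each rebuild to the preceding $g_i$ updates gives $O(J/\varepsilon)=O(\log^5k)$ reassignments per update.

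*Cost.* Let $V$ be the present customers of the ring, and let $D_i$ be the members of $S_i$ who have left since block $i$ was built. We have $|D_i|<g_i$, so either $D_i$ is empty or $|D_i|\le\varepsilon a_i$. Moreover $S_i\setminus D_i\subseteq V$.

Starting with $X=V$, apply Lemma 4.1 to add the departed customers of one block at a time. The set of customers on the stack then has $\Lambda$-value at most
$$\big(1+(J+1)\,O(\varepsilon J^3)\big)\Lambda(V)=O(\Lambda(V)).$$
The stack does not depend on the radii, so (4) applies to it. Omitting departed customers cannot increase the $\tau$-value of a vehicle, so the same bound holds for the actual tours.

At most $a_J+g_J-1\le n/k$ customers are outside the blocks, and each costs at most 2. If there are any, then $|V|\ge n/4$, so they cost $O(\Lambda(V))$ in total. We finish by summing over the rings as in Theorem 1. □

**Corollary 4.2.** *Theorems 1 and 2 also hold for any given set of depots, each with an unlimited fleet, when every vehicle must return to its own depot.*

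*Proof.* Let $d_v$ be the distance to the nearest depot. Identify all depots, so that the distance between two customers becomes $d'(u,v)=\min\{d(u,v),d_u+d_v\}$. This does not increase $OPT$. Run the algorithm with $d'$. A customer who rides alone uses its nearest depot.

In a scaled ring, a group lies below a single hub of level 1. Together with this hub it has $d'$-diameter at most $6\ell_1<1$. Since $d_u+d_v>1$, the distances $d$ and $d'$ agree on this set. Serve the group from the depot nearest to the hub. Each member $v$ is within distance $2<4d_v$ of that depot, so the cost grows by a factor of at most four. □

## 5. A Constant Competitive Algorithm for a Fixed Fleet

Finally, suppose that there is one depot with $F$ vehicles and no capacities. The cost of a plan is now the maximum, over the vehicles, of the expected route length. Let $OPT_F$ be its optimum.

**Theorem 3.** *For arrivals only and a given number of vehicles without capacities, there is a randomized polynomial-time algorithm without reassignments that is $O(1)$-competitive for the largest expected route length.*

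*Proof.* Customers at the depot can be assigned arbitrarily. Divide all others into rings. A customer is *early* if the previous customers of its ring have total probability less than $F$. In each ring, form groups and singletons from the remaining customers as in Section 3.

Regard each early customer or singleton $v$ as a job of size $2p_vd_v$. Regard each group in ring $h$ as a job of size $3\alpha\theta2^h$. When a job is created, give it to the vehicle with the least total size. Later members of a group follow their job. By (1), Lemma 3.7 and subadditivity, every vehicle has expected route length at most
$$\alpha\Big(\frac{\text{total job size}}{F}+\text{largest job size}\Big). \tag{6}$$

Let $L=\{v:d_v>OPT_F\}$. On an optimal route, the customers from $L$ have total probability less than 1, since otherwise its expected length would exceed $2(1-1/e)OPT_F$. So $p(L)<F$, and Lemma 3.2 applied to each route gives $\sum_{v\in L}p_vd_v\le F\cdot OPT_F$.

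Rings with $2^{h-1}\ge OPT_F$ are contained in $L$. They therefore contain only early customers, of total size at most $2F\cdot OPT_F$. In the other rings, the early customers have total size at most
$$\sum_{h:\,2^h<2OPT_F}2^{h+1}(F+1)=O(F\cdot OPT_F).$$
By Lemmas 3.7 and 3.1, the remaining jobs have expected total size $O(\tau(V))$, where $V$ is the set of all customers. Moreover $\tau(V)\le F\cdot OPT_F$.

Every job has size $O(OPT_F)$, because $2p_vd_v\le OPT_F$ and groups occur only when $2^h<2OPT_F$. Hence (6) has expectation $O(OPT_F)$. □

## 6. Conclusion

Under independent activations, customers can be given a permanent vehicle as they arrive, at an expected cost within a constant factor of the best a priori plan. With unit demands, departures can be handled with an amortized number of reassignments that is polylogarithmic in the capacity.

Our constants are very large, and the analysis needs an oblivious adversary. It would be interesting to find a small constant or a deterministic algorithm. We also do not know whether a constant number of reassignments per update suffices for departures. Another open question is whether a constant ratio is possible when each vehicle must keep the relative order of its existing customers.

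## Appendix A. Proof that few points are crowded (Lemma 3.3)

Embed $Q$ isometrically in a normed space by $u\mapsto(d(u,z))_{z\in Q}$, with the maximum norm. Let $\Gamma$ be the closed polygon that follows an optimal tour of $Q$. It is connected and has length $T(R)$.

For $\delta>0$, let $\mathcal H(\delta)$ be the infimum of $\sum_C\operatorname{diam}(C)$ over finite covers of $\Gamma$ by sets $C$ of diameter at most $\delta$. This function is nonincreasing. Cutting $\Gamma$ into short arcs shows that $0\le\mathcal H(\delta)\le T(R)$.

Fix $j$, write $\ell=\ell_j$, and let $n_j$ be the number of $a$-crowded points of $G_j$. We claim that
$$\frac{n_j\ell}{256}\le\mathcal H(\ell/64)-\mathcal H(6a\ell). \tag{7}$$
This is clear if $n_j=0$, so assume $n_j>0$.

Choose a maximal set of crowded points $z_1,\dots,z_t$ with pairwise distances greater than $2a\ell$. Let $U$ consist of the points of $G_j$ within distance $2a\ell$ of some $z_i$. By maximality, $|U|\ge n_j$. The balls of radius $a\ell$ around the $z_i$ are disjoint, so also $|U|\ge Kat$.

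Take any finite cover of $\Gamma$ by sets of diameter at most $\ell/64$. For $g\in U$, let $B_g$ be the closed ball of radius $\ell/128$ around $g$. The curve $\Gamma$ contains $g$ and another point of $G_j$. It therefore contains points at every distance in $[0,\ell/128]$ from $g$. Distance from $g$ is 1-Lipschitz, so the sets meeting $B_g$ have total diameter at least $\ell/128$. No set meets two such balls, since their centers are more than $\ell/32$ apart.

Remove every set that meets some $B_g$, and add the $t$ balls of radius $3a\ell$ around the $z_i$. These balls contain all the removed sets. We obtain a cover by sets of diameter at most $6a\ell$, and the total diameter has decreased by at least
$$\frac{|U|\ell}{128}-6a\ell t\ \ge\ |U|\ell\Big(\frac1{128}-\frac6K\Big)\ \ge\ \frac{n_j\ell}{256}.$$
This proves (7).

Since $a\le7b$, we have $6a\ell_{j+2}\le\ell_j/64$. By monotonicity of $\mathcal H$, the right-hand sides of (7) sum to at most $T(R)$ over even $j$, and likewise over odd $j$. Therefore $\sum_jn_j\ell_j\le512\,T(R)$. □
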